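# Online Classification with a Deferred Threshold: How Many Scores Are Needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online binary classification with $m$ given classifiers and an arbitrary sequence of inputs. The goal is to match the true positive rate (tp-rate) of the best convex combination of the classifiers whose false positive rate (fp-rate) is at most $\gamma$. A meta-algorithm that commits to its decisions cannot attain this goal. We let it see the classifiers' outputs and announce a *score*, with the decision threshold set afterwards, and we ask how many *distinct* scores it needs. Suppose that it may use $K_n$ distinct scores in the first $n$ stages, and that both classes occur infinitely often. We show that: (i) if $K_n/\log n\to\infty$, a polynomial algorithm attains the goal asymptotically, for all $\gamma$ at once, however rare either class becomes; (ii) if $K_n\sim\kappa\log_2 n$, the optimal asymptotic loss in tp-rate, for fixed $\gamma$ and in the worst case over $m$, is of order $\kappa^{-2}$ as $\kappa\to\infty$; and (iii) if $K_n=o(\log n)$, every algorithm can be driven infinitely often to the level of random guessing, at times when one classifier has fp-rate near $0$ and tp-rate near $1-1/m$. The logarithm is the price of a drifting class distribution.

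## 1 Introduction

Consider a stream of instances, each of which is positive or negative, and $m$ classifiers that are applied to it. The *tp-rate* of a classifier is the share of the positives that it accepts, and its *fp-rate* is the share of the negatives that it accepts. Since each rate is normalized by its own class, neither depends on the proportion of the classes. Offline, the best tp-rate that a mixture of the classifiers can reach at fp-rate $\gamma$ is read off their ROC convex hull [13].

Bernstein, Mannor and Shimkin [1] posed this tp-rate as the goal of an online meta-algorithm. They identified the problem as a case of regret minimization with constraints, where the exact goal is unattainable [11], and they attained a goal that is lowered by a constant. The convex-hull relaxation of [11] was later attained efficiently in [2]. Metrics of this kind are also learnable online when the data are i.i.d. [9].

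The agent in [1] commits to a decision at each stage. However, sensitivity at a given specificity is often measured differently. Each instance is given a score, for example on a five-point rating scale, and the threshold that meets the constraint is chosen when the rates are reported. A committed decision is a score with two values. At the other extreme, a score with $n$ values can rank $n$ instances perfectly without using the classifiers at all (Section 3.1). It is therefore natural to ask *how fine the scale must be for the goal of [1] to become attainable*.

The closest earlier work is on online omniprediction [6, 12]; see also [7]. There, one sequence of forecasts competes with the given classifiers for all misclassification costs simultaneously, with regret $\tilde O(\sqrt{n\log m})$. Such a bound controls the two rates only if both classes have many more than $\sqrt n$ members. It also leaves open how few forecast values would do. To our knowledge, this number has not been studied for the tp-rate and fp-rate.

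In this paper we determine it. One might expect a fixed scale with many points to give a small loss, and it does if the class proportions stay away from $0$ and $1$. In general it does not. When the positives become rarer, new instances have to be placed *below* the old ones, and so the agent uses up its scale. The critical size turns out to be $\log n$. Far below it, scores are no better than guessing in the worst case. Far above it, the exact goal is attainable. In between, the worst-case loss decays quadratically.

The paper is structured as follows. Section 2 describes the protocol. Section 3 introduces the budget on scores and states the main result. Section 4 presents the algorithm, and Section 5 the lower bounds. We conclude in Section 6. All proofs are given in the supplementary material that follows the references.

## 2 Online Classification with Scores

Let $\mathcal A$ consist of the $m$ given classifiers and the two constant classifiers, which always output $0$ and $1$. At stage $n=1,2,\dots$:

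1. The opponent, who knows the past, chooses outputs $f_n(a)\in[0,1]$ for the given classifiers and a label $b_n\in\{1,-1\}$.
2. The agent observes $f_n$ and announces a score $s_n\in\mathbb R$, possibly at random.
3. The label is revealed.

Unlike in [1], the agent sees the outputs before it acts. Our algorithm uses this ability, and our lower bounds hold in spite of it.

Write $y_t=\mathbb I\{b_t=1\}$, and let $P_n$ and $N_n$ be the numbers of positives and negatives up to time $n$. For $a\in\mathcal A$ let
$$T_n(a)=\sum_{t\le n}y_tf_t(a),\qquad F_n(a)=\sum_{t\le n}(1-y_t)f_t(a),$$
and extend these linearly to $p\in\Delta(\mathcal A)$. For $0<\gamma<1$, the optimal constrained tp-rate in hindsight is
$$\beta^*_\gamma(n)=\max\{T_n(p)/P_n:\ p\in\Delta(\mathcal A),\ F_n(p)\le\gamma N_n\}.$$

A *threshold test* is a function $\phi:\mathbb R\to[0,1]$ that equals $1$ above some point and $0$ below it. Its value at that point is the probability of accepting a tie. Define $T_n(\phi)$ and $F_n(\phi)$ as above, with $\phi(s_t)$ in place of $f_t(a)$. The tp-rate of the agent is
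$$\bar\beta_\gamma(n)=\max\{T_n(\phi)/P_n:\ \phi\text{ is a threshold test},\ F_n(\phi)\le\gamma N_n\}.$$
Thus the fp-rate constraint holds by construction. A constant score gives $\bar\beta_\gamma(n)=\gamma$, which is the performance of random guessing.

## 3 Regret Minimization with Few Scores

### 3.1 Model Definition

Without a restriction on the scores the problem is empty. Indeed, set $s_1=0$ and $s_{n+1}=s_n-b_n2^{-n}$. Each positive then lies above all later instances, and each negative below them, so that $\bar\beta_\gamma(n)=1$. This is the halving construction that makes thresholds unlearnable online (cf. [10]), here used by the agent.

We therefore count the scores. Let $D_n$ be the number of distinct values among $s_1,\dots,s_n$. The values need not be fixed in advance. A *budget* is a sequence $(K_n)$ of positive integers, and its *resolution* is
$$\kappa=\liminf_{n\to\infty}\frac{K_n}{\log_2n}\in[0,\infty].$$
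A strategy is *within the budget* if, against every opponent, almost surely $D_n\le K_n$ for all large $n$.

**Definition 3.1** (Attainability). *A loss $\alpha\ge0$ is attainable if some strategy within the budget ensures that, against every opponent,*
$$\limsup_{n\to\infty}\big(\beta^*_\gamma(n)-\bar\beta_\gamma(n)\big)\le\alpha$$
*almost surely on the event that $P_n\to\infty$ and $N_n\to\infty$. We denote by $\alpha^*_m$ the infimum of the attainable losses for $m$ classifiers, and set $\alpha^*=\sup_m\alpha_m^*$.*

### 3.2 The Critical Resolution

**Theorem 3.1.** *For every $0<\gamma<1$ and every budget of resolution $\kappa$,*
$$\frac1{200}\min\Big\{1-\gamma,\frac1\kappa\Big\}^2\ \le\ \alpha^*\ \le\ \min\Big\{1-\gamma,\frac{50}{\kappa^2}\Big\}.$$
*If $\kappa=0$, then $\alpha^*_m\ge(1-\gamma)(1-1/m)$ for every $m\ge2$, and so $\alpha^*=1-\gamma$. Zero loss is attainable for every $m$ if and only if $K_n/\log n\to\infty$.*

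The bound $1-\gamma$ is achieved by a constant score. The remaining claims follow from Theorems 4.1, 5.1 and 5.2 below.

## 4 Floating Regret Matching

We interpret a score $x$ as a *price* $2^x$ for a false positive, measured in true positives. The algorithm tries to make the test $\mathbb I\{s\ge x\}$ as good as every classifier at the price $2^x$, for all $x$ at once. Two devices adapt this idea to our setting.

The first is a *floating window*. Only prices comparable to the current class odds need to be learned. At stage $t$ let
$$i=\lfloor\log_2(P_{t-1}+1)\rfloor,\qquad k=\lfloor\log_2(N_{t-1}+1)\rfloor,\qquad r=\lfloor\min\{i,k\}/10\rfloor.$$
The stages with a given pair $(i,k)$ form a *block*, which contains at most $2^i$ positives and at most $2^k$ negatives. The *window* and the *grid* of the block are
$$[u,v]=[i-k-r,\ i-k+r],\qquad G=(u,v]\cap2^{-r}\mathbb Z.$$

The second is an *adaptive scale*. The agent maintains a partition of $\mathbb R$ into half-open dyadic intervals, called *cells*, and uses only their left endpoints as scores. A cell is halved once it has received many positives, in the spirit of dyadic quantile summaries [14]. We call a cell *wide* if its length exceeds $2^{-r}$. Let $C(s)$ be the cell with left endpoint $s$, and $|C(s)|$ its length. For $x\in G$, $a\in\mathcal A$ and $y\in[0,1]$, define
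$$e_t(s,x)=|C(s)|\;\mathbb I\{x\in\operatorname{int}C(s)\},$$
$$g_t(x,a;s,y)=\big(y-2^x(1-y)\big)\big(f_t(a)-\mathbb I\{s\ge x\}\big)-y\,e_t(s,x).$$
Thus $g_t$ is the instantaneous regret at price $2^x$, relaxed only on positives and only for the prices inside the chosen cell. We extend $g_t$ linearly to distributions over scores.

---

**Algorithm 1** Floating Regret Matching (FRM)

**Parameter:** a nonincreasing sequence $\delta_t\in(0,1]$.

**Initialization:** the cells are the intervals $[j,j+1)$, $j\in\mathbb Z$, each with a counter equal to $0$.

**At times** $t=1,2,\dots$

1. If a new block begins, set $R(x,a)=0$ for all $x\in G$, $a\in\mathcal A$.
2. As long as some wide cell that meets $[u,v]$ has length greater than $\delta_t$, or a counter of at least $\delta_t(P_{t-1}+1)$, halve it. Both halves get counter $0$. Let $S$ be the set of left endpoints of cells that lie in $[u,v]$.
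3. Observe $f_t$, and draw $s_t$ from a distribution $\pi_t\in\Delta(S)$ such that
$$\sum_{x\in G,\,a\in\mathcal A}[R(x,a)]_+\;g_t(x,a;\pi_t,y)\le0,\qquad y=0,1.\tag{1}$$
4. Observe $y_t$. Add $g_t(x,a;\pi_t,y_t)$ to each $R(x,a)$, and add $y_t$ to the counter of $C(s_t)$.

---

Condition (1) is Blackwell's condition [3] with regret-matching weights [8]. Hedging a forecast against both labels in this way is standard in calibration [4] and omniprediction [7, 12]. Step 3 is a linear program with two constraints besides the simplex, and $|G|\le t^{1/5}$, so each stage takes polynomial time.

**Theorem 4.1.** *Let $\delta=\lim_t\delta_t$. The FRM algorithm is well defined, and against every opponent:*

*(i) $D_n\le(4\log_2n+\ln n+2)/\delta_n$ for all $n$.*

*(ii) Almost surely on the event that $P_n,N_n\to\infty$, for every $\gamma_0\in(0,1)$,*
$$\limsup_{n\to\infty}\ \sup_{\gamma_0\le\gamma<1}\big(\beta^*_\gamma(n)-\bar\beta_\gamma(n)\big)\le2\delta^2.$$

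Given a budget with $\kappa>5$, take $\delta_t=\min\{1,\sup_{n\ge t}5\log_2n/K_n\}$. Then FRM is within the budget by (i), and $\delta=5/\kappa$. This gives the upper bound in Theorem 3.1, including zero loss for $\kappa=\infty$. For $\kappa\le5$ that bound is just $1-\gamma$.

**Remark.** Suppose that $P_n/N_n$ eventually stays in $[1/c_0,c_0]$. Cap $r$ at a constant $r_0$, and take $\delta_t=2^{-r_0}$. From some time on, FRM then uses only $O((1+r_0+\log c_0)2^{r_0})$ values. The estimate (4) below is unchanged, and it gives a loss that vanishes as $r_0\to\infty$. Hence a large fixed scale suffices for a small loss when the class distribution is stable.

## 5 The Case of Coarse Scales

Both lower bounds use the same opponent. It presents *batches* of instances in which the labels are independent coin flips. The expected number of positives grows by a factor $\rho$ from one batch to the next, and that of negatives by a factor $L>\rho$. The classifiers take turns: classifier $a$ rejects the batches $j\equiv a\pmod m$ and accepts all the others. At the end of every batch, some classifier has therefore accepted most of the past and rejected the present. To imitate it, the agent has to keep lowering its scores.

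When $L$ is close to $1$ there are many batches, and the agent pays if two consecutive ones are out of order.

**Theorem 5.1.** *Let $\kappa<\infty$ and $h=\frac15\min\{1-\gamma,1/\kappa\}$. If $m\ge h^{-1}\ln(1+100/h)$, then $\alpha_m^*\ge h^2/8$.*

When $L$ is large, the last batch holds almost all the negatives. An agent that has run out of scores then loses its entire advantage over guessing, even with two classifiers.

**Theorem 5.2.** *For every $m\ge2$ and $0<\xi\le1/5$ there is $\kappa_0>0$ with the following property. For every budget with $\kappa<\kappa_0$ there is an opponent, which uses binary outputs and ignores the scores, such that the following holds for every $\gamma$ and every strategy within the budget. Almost surely $P_n,N_n\to\infty$, and for infinitely many $n$,*
$$\bar\beta_\gamma(n)\le\gamma+4\xi$$
*while one of the given classifiers has fp-rate at most $\xi$ and tp-rate at least $1-1/m-2\xi$.*

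For $\xi<\gamma$, mix that classifier with the constant $1$, giving the latter weight $\gamma-\xi$. The mixture satisfies the constraint, and its tp-rate tends to $\gamma+(1-\gamma)(1-1/m)$ as $\xi\to0$. This proves the claim of Theorem 3.1 for $\kappa=0$.

## 6 Conclusion

We studied online classification under an fp-rate constraint when the threshold may be set after the scores are announced. The goal of [1] is attainable for every number of classifiers exactly when the number of distinct scores may grow faster than $\log n$. Although the two rates are insensitive to the class distribution, the number of scores needed to optimize them online is not.

Some remarks follow. First, the constants in Theorem 3.1 do not match, and we have not tried to optimize them. Second, Theorem 5.1 needs $m$ of order $\kappa\log\kappa$. We do not know whether, for a fixed $m$, some finite resolution already gives zero loss. Finally, the proof of Theorem 5.1 applies to all nondecreasing tests, so the quadratic law persists if several thresholds may be mixed. The proof of Theorem 5.2 does use a single threshold.

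## Supplementary Material

We use two standard inequalities for sums of martingale differences.

- *Hoeffding–Azuma.* If each difference lies in a predictable interval of length $1$, then one of the first $M$ partial sums exceeds $\lambda$ with probability at most $\exp(-2\lambda^2/M)$.
- *Freedman* [5]. If the differences are bounded by $1$ and their total conditional variance is at most $V$, then the sum exceeds $\lambda$ in absolute value with probability at most $2\exp(-\lambda^2/(2V+2\lambda))$.

### A Proof of Theorem 4.1

Since $r$ never decreases and only wide cells are halved, every cell has length at least $2^{-r}$. Thus step 2 terminates, and $S\subseteq2^{-r}\mathbb Z$. The integers $u$ and $v$ belong to $S$.

**Lemma A.1.** *A distribution satisfying (1) exists.*

*Proof.* The function $g_t$ is affine in $y$. By the minimax theorem, it suffices to find for each $y\in[0,1]$ a score $s\in S$ such that $g_t(x,a;s,y)\le0$ for all $x\in G$ and $a\in\mathcal A$.

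Let $\omega=\log_2(y/(1-y))\in[-\infty,\infty]$. Let $s$ be the largest element of $S$ that does not exceed $\omega$, or $s=u$ if there is none. The factor $y-2^x(1-y)$ has the sign of $\omega-x$. There are three cases.

- If $x\le s$, then $s>u$, so $x\le s\le\omega$. The factor is nonnegative, and $f_t(a)-1\le0$.
- If $x>s$ and $x\ge\omega$, the factor is nonpositive, and $f_t(a)\ge0$.
- If $s<x<\omega$, then $s<v$. The right endpoint of $C(s)$ belongs to $S$, and so it exceeds $\omega$. Hence $x\in\operatorname{int}C(s)$, and the factor equals $y(1-2^{x-\omega})\le y(\omega-x)\le y\,e_t(s,x)$.

In each case $g_t\le0$. ∎

**Proof of (i).** All scores up to time $n$ lie in $[-\log_2n,\log_2n]$, because $|i-k|+r\le\max\{i,k\}$. Each is an integer or the midpoint of a halved cell.

The integers, and the midpoints of cells halved on account of their length, lie in one dyadic lattice with spacing greater than $\delta_n/2$. They provide at most $4\log_2n/\delta_n+1$ scores.

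Give the $l$-th positive the weight $1/l$. A cell that is halved on account of its counter, at a stage $t\le n$, has received weight at least $\delta_t\ge\delta_n$. Each positive is counted in one cell, and the total weight is at most $1+\ln n$. So there are at most $(1+\ln n)/\delta_n$ such cells. ∎

**Proposition A.2.** *Almost surely on the event that $P_n,N_n\to\infty$, the following holds for every $\epsilon>0$. For all large $n$, simultaneously for all $x\in\mathbb R$ and $a\in\mathcal A$,*
$$\sum_{t\le n}\big(y_t-2^x(1-y_t)\big)\big(f_t(a)-\mathbb I\{s_t\ge x\}\big)\le(2\delta^2+\epsilon)P_n+\epsilon\,2^xN_n.\tag{2}$$

*Proof.* **Step 1: one block.** We have $\mathbb I\{s\ge x\}+e_t(s,x)\in[0,1]$. Hence $|g_t|\le1$ on positives, and $|g_t|\le2^v$ on negatives. By (1) and the inequality $[R+g]_+^2\le([R]_++g)^2$, the sum $\sum_{x,a}[R(x,a)]_+^2$ increases at each stage by at most $\sum_{x,a}g_t(x,a;\pi_t,y_t)^2$. Since $|G|=2r2^r\le4^r$ and $i,k\ge10r$, throughout the block
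$$R(x,a)\le\sqrt{|\mathcal A|\,4^r\,(2^i+4^v2^k)}\le\sqrt{2|\mathcal A|}\;2^{i-3r}.$$

**Step 2: sampling.** Condition on the past and on $(f_t,b_t)$. The difference $g_t(x,a;s_t,y_t)-g_t(x,a;\pi_t,y_t)$ has mean zero and does not depend on $a$. It lies in an interval of length $1$ on positives, and of length $2^x\le2^v$ on negatives.

Call $l\in[2^i,2^{i+1})$ *bad* if the $l$-th positive is the first positive of its block and, for some $x\in G$, a partial sum of these differences over the positives of that block exceeds $2^{2i/3}$. The grid is known when the $l$-th positive arrives, $|G|\le2^i$, and the sum has at most $2^i$ terms. By the Hoeffding–Azuma inequality, $l$ is bad with probability at most $2^i\exp(-2^{1+i/3})$. These bounds are summable over $l$, so almost surely only finitely many $l$ are bad. The same argument applies to the negatives, with the bound $2^v2^{2k/3}$.

Both $2^{2i/3}$ and $2^v2^{2k/3}$ are at most $2^{i-2r}$. Put $c=2+\sqrt{2|\mathcal A|}$. On the event that $P_n,N_n\to\infty$, every initial segment of every sufficiently late block therefore satisfies
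$$\sum_tg_t(x,a;s_t,y_t)\le c\,2^{i-2r}\qquad\text{for all }x\in G,\ a\in\mathcal A.\tag{3}$$

**Step 3: all blocks.** Fix $r_0$. Let $t_0$ be the first stage of a block, so late that from $t_0$ on (3) holds and $r\ge r_0$. Fix $x\in\mathbb R$ and put $w=2^x$. The stages before $t_0$ contribute at most $t_0(1+w)$ to (2). The remaining stages are of three kinds.

*(a) Stages with $x>v$.* Here $s_t<x$, so the summand is at most $y_t$. At the last such stage $t\le n$,
$$P_t\le2^{i+1}=2^{v+k-r+1}\le2^{1-r_0}w(N_n+1).$$
This bounds the total contribution of these stages.

*(b) Stages with $x\le u$.* Here $s_t\ge x$, so the summand is at most $w(1-y_t)$. At the last such stage,
$$wN_t\le2^{u+k+1}=2^{i-r+1}\le2^{1-r_0}(P_n+1).$$
This bounds their total contribution.

*(c) Stages with $u<x\le v$.* Let $x'$ be the smallest point of $G$ with $x'\ge x$. It is constant within a block. We have $\mathbb I\{s_t\ge x\}=\mathbb I\{s_t\ge x'\}$ and $0\le2^{x'}-w\le2^{-r}w$. So the summand is at most
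$$g_t(x',a;s_t,y_t)+y_te_t(s_t,x')+2^{-r_0}w(1-y_t).$$
The last terms sum to at most $2^{-r_0}wN_n$.

For the first terms, note that for given $i$ and $r$, at most $2r$ values of $k$ satisfy $u<x\le v$. By (3) and $2r\le2^r$, these terms sum to at most
$$c\sum_{i:\,2^i\le P_n+1}2^i\sum_{r\ge r_0}2r\,4^{-r}\le4c\,2^{-r_0}(P_n+1).$$

For the middle terms, suppose that $y_te_t(s_t,x')>0$. Then $C(s_t)$ is wide, meets the window, and contains $x$. Since it survived step 2 of the algorithm, its length is at most $\delta_{t_0}$ and its counter is below $\delta_{t_0}(P_n+1)$. The counter increases at this stage, so each cell occurs in this way at most $\delta_{t_0}(P_n+1)+1$ times. The dyadic intervals that contain $x$ and have length at most $\delta_{t_0}$ have total length at most $2\delta_{t_0}$. Hence the middle terms sum to at most $2\delta_{t_0}^2(P_n+1)+2$.

Altogether, the left side of (2) is at most
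$$t_0(1+w)+2+\big(2\delta_{t_0}^2+(4c+2)2^{-r_0}\big)(P_n+1)+3\cdot2^{-r_0}w(N_n+1).\tag{4}$$
Choose first $r_0$, then $t_0$, and then $n$ large. None of these choices depends on $x$ or $a$. ∎

**Proof of (ii).** Let $\epsilon<\gamma_0\le\gamma$, and let $n$ be such that (2) holds. Let $\tau$ be the largest score such that more than $\gamma N_n$ negatives have a score of at least $\tau$. Put $w=2^\tau$.

Apply (2) with $x=\tau$, and also in the limit $x\downarrow\tau$. This covers the tests $\mathbb I\{s\ge\tau\}$ and $\mathbb I\{s>\tau\}$, both at price $w$. Some convex combination $\phi$ of the two is a threshold test with $F_n(\phi)=\gamma N_n$. Thus, for every $p\in\Delta(\mathcal A)$,
$$T_n(p)-T_n(\phi)\le w\big(F_n(p)-\gamma N_n\big)+(2\delta^2+\epsilon)P_n+\epsilon wN_n.$$
Taking $p$ to be the constant classifier $0$ gives $(\gamma-\epsilon)wN_n\le(3+\epsilon)P_n$. Taking $p$ to be optimal for $\beta^*_\gamma(n)$ then gives
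$$\beta_\gamma^*(n)-\bar\beta_\gamma(n)\le2\delta^2+\epsilon+\frac{\epsilon(3+\epsilon)}{\gamma_0-\epsilon}.$$
Let $\epsilon\to0$. ∎

### B Proofs of Theorems 5.1 and 5.2

#### B.1 The opponent

Fix $1<\rho<L$ and a budget with $\kappa<\infty$. An *attack with horizon $n$* starts after a history of length at most $\ln n$. Put
$$A_j=(\ln n)^4\rho^j,\qquad B_j=(\ln n)^4L^j.$$
Batch $j=1,2,\dots$ has $\lceil A_j+B_j\rceil$ stages. Its labels are independent, and each is positive with probability $\eta_j=A_j/(A_j+B_j)$. In this batch, classifier $a\in\{1,\dots,m\}$ outputs $0$ if $a\equiv j\pmod m$, and $1$ otherwise. The attack consists of at most $J$ batches, where $J$ is the number of batches that end by time $n$. Thus
$$J=(1-o(1))\log_2n/\log_2L.$$
Write $\langle\phi\rangle_j$ for the average of $\phi(s_t)$ over batch $j$. All $o(\cdot)$ terms refer to $n\to\infty$, and are uniform in $j$, in $\phi$ and in the history.

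**Lemma B.1.** *Suppose that $K_n=O(\ln n)$ along the horizons considered. For large $n$, with probability at least $1-1/n$, either $D_n>K_n$, or every batch $j$ that is played and every $\phi:\mathbb R\to[0,1]$ satisfy*
$$\sum_{t\in\text{batch }j}y_t\phi(s_t)=A_j\big(\langle\phi\rangle_j+o(1)\big),\qquad\sum_{t\in\text{batch }j}(1-y_t)\phi(s_t)=B_j\big(\langle\phi\rangle_j+o(1)\big).\tag{5}$$

*Proof.* Let $\sigma_l$ be the $l$-th distinct score that the agent uses. The event $\{s_t=\sigma_l\}$ is determined by $s_1,\dots,s_t$, and these are independent of $y_t$. Hence
$$X_{j,l}=\sum_{t\in\text{batch }j}(y_t-\eta_j)\,\mathbb I\{s_t=\sigma_l\}$$
is a sum of martingale differences with total conditional variance at most $2A_j$. By Freedman's inequality, $|X_{j,l}|\le4\sqrt{A_j\ln n}$ except with probability $2n^{-2}$, for large $n$.

Take a union bound over the $O(\ln^2n)$ pairs with $j\le J$ and $l\le K_n$. If $D_n\le K_n$, then for every $\phi$,
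$$\Big|\sum_{t\in\text{batch }j}(y_t-\eta_j)\phi(s_t)\Big|\le4K_n\sqrt{A_j\ln n}=O\big(A_j/\sqrt{\ln n}\big).$$
Since $A_j\le B_j$, both estimates follow. ∎

The opponent runs attacks one after another, with horizons $n_1<n_2<\cdots$ along which $K_n/\log_2n\to\kappa$. Each attack below ends by time $n+n/\gamma+1$ (by time $n$ for Theorem 5.2). So the horizons can be fixed in advance, growing fast enough that each attack starts in time and $\sum_l1/n_l<\infty$.

By the Borel–Cantelli lemma, against a strategy within the budget, almost surely all but finitely many attacks satisfy both $D_n\le K_n$ and (5). In particular, both class counts tend to infinity. It remains to analyze one such attack.

The earlier history has length $o(A_1)$. Taking $\phi\equiv1$ in (5) and summing geometric series gives two facts about the end of batch $j$. They hold with $\lambda=\rho$ for the positives and with $\lambda=L$ for the negatives.

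- **(F1)** The stages up to the end of batch $j-d$ hold at most a share $\lambda^{-d}+o(1)$ of the class.
- **(F2)** Classifier $a\equiv j\pmod m$ rejects at most a share $\dfrac{1-\lambda^{-1}}{(1-\lambda^{-m})(1-\lambda^{-j})}+o(1)$ of the class.

#### B.2 Proof of Theorem 5.1

Take $\rho=e^h$ and $L=\rho^3$. The assumption on $m$ says that $1/(\rho^m-1)\le h/100$.

Let $\mu_j$ be a median of the scores in batch $j$, chosen among those scores. The opponent stops presenting batches at the first $j>m$ with $\mu_j\ge\mu_{j-1}$. Such a $j\le J$ exists. Otherwise the agent would use more than $J-m$ distinct scores, whereas $J/\log_2n\to\ln2/(3h)>\kappa$.

Let $a\equiv j\pmod m$. By (F2), classifier $a$ has rejected at most a share
$$3h/(1-h/100)^2+o(1)<1-\gamma$$
of the negatives, so its fp-rate exceeds $\gamma$. The opponent now appends negatives on which all the given classifiers output $0$. It ends the attack as soon as $F(a)\le\gamma N$. (From here on we omit the time index, which is the end of the attack.) Then $\beta^*_\gamma\ge T(a)/P$ and $\gamma N<F(a)+1$.

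Let $\phi:\mathbb R\to[0,1]$ be nondecreasing with $F(\phi)\le\gamma N$, so that $F(\phi)<F(a)+1$. If $\phi(\mu_{j-1})\le1/2$, then $\langle\phi\rangle_{j-1}\le3/4$. Otherwise $\phi(\mu_j)>1/2$, and then $\langle\phi\rangle_j\ge1/4$.

Take the price $w=\rho^{1-2j}\le1$. Then
$$A_i-wB_i=A_i\big(1-\rho^{2(i-j)+1}\big).$$
This is positive for $i<j$. It equals $A_{j-1}(1-1/\rho)$ for $i=j-1$, and it equals $-A_j(\rho-1)\le-A_{j-1}(1-1/\rho)$ for $i=j$.

Put $V=\sum_{i<j}(A_i-wB_i)$. The errors in (5) sum to $o(A_j)$, because $\sum_{i\le j}(A_i+wB_i)=O(A_j)$. The appended negatives can only increase $F(\phi)$. Therefore
$$T(\phi)-wF(\phi)\le\sum_{i\le j}\langle\phi\rangle_i(A_i-wB_i)+o(A_j)\le V-\tfrac14A_{j-1}(1-1/\rho)+o(A_j).$$
Classifier $a$ accepts all the batches except $j,j-m,j-2m,\dots$, and so
$$T(a)-wF(a)\ge V-\frac{A_j}{\rho^m-1}-o(A_j).$$
Since $h\le1/5$, we have $1/\rho\ge0.8$ and $1-1/\rho\ge0.9h$. Subtracting the two estimates, and using $w(F(\phi)-F(a))\le1$, we get
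$$T(a)-T(\phi)\ge A_j\big(0.18h-0.01h-o(1)\big).$$
Finally, $P\le(1+o(1))A_j/(1-1/\rho)$. Hence $\beta^*_\gamma-\bar\beta_\gamma\ge0.153h^2-o(1)>h^2/8$ at the end of all but finitely many attacks. ∎

#### B.3 Proof of Theorem 5.2

Take $\rho=(1+\xi)^{1/m}$ and $L=4/\xi$. Choose an integer $d$ with $\rho^{-d}\le\xi$, and set
$$\kappa_0=\frac{\xi}{d\log_2L}.$$
Each attack consists of all $J$ batches.

Consider the end of a batch $j\ge d$, and let $a\equiv j\pmod m$. By (F1), the fp-rate of $a$ is at most $1/L+o(1)\le\xi$. We have $(1-\rho^{-1})/(1-\rho^{-m})\le\rho^m/m$. So by (F2), classifier $a$ rejects at most a share
$$\frac{1+\xi}{m(1-\xi)}+o(1)\le\frac1m+2\xi$$
of the positives. It thus suffices to show that $\bar\beta_\gamma\le\gamma+4\xi$ at the end of some batch $j\in[d,J]$.

Suppose not. For $1\le j\le J$, let $\phi_j$ be an optimal threshold test at the end of batch $j$. By (F1), batch $j$ holds all but a share $1/L+o(1)$ of the negatives. The fp-rate constraint and (5) then give
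$$\langle\phi_j\rangle_j\le\frac{\gamma}{1-1/L}+o(1)\le\gamma+\xi.\tag{6}$$

For $j\ge d$, the last $d$ batches hold all but a share $\xi+o(1)$ of the positives. The tp-rate of $\phi_j$ exceeds $\gamma+4\xi$, so by (5) some $i$ with $j-d<i\le j$ satisfies $\langle\phi_j\rangle_i\ge\gamma+2\xi$. Together with (6) for batch $i$, this gives
$$\langle\phi_j\rangle_i\ge\langle\phi_i\rangle_i+\xi.$$

Any two threshold tests are comparable pointwise, and hence $\phi_j\ge\phi_i$. Let $\|\phi\|\in[0,K_n]$ be the sum of $\phi$ over the distinct scores used in the attack. Then
$$\|\phi_j\|-\|\phi_i\|\ge\langle\phi_j-\phi_i\rangle_i\ge\xi.$$

Start from $j=J$ and repeatedly pass from $j$ to $i$. The index drops by less than $d$ each time, so this can be done at least $\lfloor J/d\rfloor$ times. Therefore
$$K_n\ge\xi\lfloor J/d\rfloor=(\kappa_0-o(1))\log_2n,$$
which contradicts $K_n/\log_2n\to\kappa<\kappa_0$. ∎
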